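# Separating provable cascades from single networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wong et al. (2018) certify networks with skip connections and general activations by a modular dual bound, and then chain several such networks in a cascade. We ask whether a cascade can always be replaced by one moderately larger network, and show that it cannot. First, every $m$-class classifier on $[0,1]^d$ has a sound cascade of $m$ networks, each with $O(d^3)$ connections, that certifies its $\ell_\infty$ robustness up to any fixed loss in radius. The stages all compute the same function. Second, there are datasets that this cascade certifies completely, but on which fewer than $m$ networks need $\exp(d^{\Omega(1)})$ connections to do noticeably better than constant classifiers. This holds for every depth, all activation functions, optimal dual variables, and any fixed positive radius. Third, we locate the radius at which the gap opens. Under mild growth conditions, the worst-case cost of certifying $n$ separated examples at radius $\tau/\ln\ln d$ with one network is $n^{1-e^{-\Theta(\tau)}+o(1)}$ connections.

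## 1 Introduction

A provable defense must produce a network that is robust and whose robustness a verifier can establish. Wong et al. (2018) proposed two ways to meet this demand. One is to enlarge the network: their dual bound applies to arbitrary skip connections and activation functions. The other is to use several networks in a *cascade*, where each stage handles the examples that earlier stages fail to certify. Their reported robust errors fell much further with cascades than with larger models, which they attributed to overregularization during training. Mangal et al. (2023) later showed that a cascade's certificate can be false, because a perturbation can change which stage answers.

Both observations suggest that a cascade offers nothing that a well-chosen single network could not. In this paper we ask whether that is so. *Can a sound cascade always be merged into one certified network of comparable size?*

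We show that merging can require an exponential increase in size. This happens even when the stages compute exactly the same function, so that soundness is automatic and the stages differ only in what the dual bound can prove about them. Our results concern representation. We count connections and leave the activation functions unrestricted, and the small cascades use this freedom to store large piecewise linear tables.

## 2 Background and related work

Three lines of work bear on our question. The first studies ensembles of certified models. Averaging logits (Zhang et al., 2019) yields a single larger network. Blum et al. (2022) obtain sound cascades from learners that are accurate, and sometimes robust at twice the target radius. Mangal et al. (2023) attack the original cascades and propose voting instead, and Maleki et al. (2026) cascade different verifiers on one model. To our knowledge, no earlier result gives a size advantage for a sound cascade over all single networks.

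The second line studies what convex relaxations can express. Salman et al. (2019) identified the optimal single-neuron relaxation as the limit of methods such as that of Wong and Kolter (2018). Certified networks are universal approximators (Baader et al., 2020). Exact bounds are impossible in general with single-neuron relaxations (Baader et al., 2024), but become possible with multi-neuron relaxations after the network is rewritten (Mao et al., 2026).

Size has mostly been studied without certificates. ReLU networks memorize $n$ points with about $\sqrt n$ parameters (Vardi et al., 2022), and the lower bounds of Kim et al. (2025) for robust memorization are at most $\sqrt n\,\mathrm{poly}(d)$. Arguments through VC dimension give nothing for unrestricted activations, where that dimension is infinite.

The third line supplies our tools. We approximate a network one unit at a time, as in lower bounds for monotone Boolean and real circuits (Razborov, 1985; Pudlák, 1997; Haken and Cook, 1999; Garg et al., 2018). Those bounds do not apply directly, because the dual bound tracks cancellations between units. We use spread families (Alweiss et al., 2021), and prove a weighted variant of the level-$d$ inequalities for global functions (Keevash et al., 2024; Keller et al., 2023). The quantity $\ln\ln d$ comes from $\ell_\infty$ nearest neighbor search: we adapt the trees of Indyk (2001) and the hard distribution of Andoni et al. (2008). The shifted grids in our cascade go back to Kolmogorov (1957).

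**Contributions** We 1) construct small sound cascades for every robust classifier; 2) prove that none of their stages can be removed without an exponential cost; and 3) bound the size of a single certified network from both sides, with bounds that match up to a constant factor in the radius.

## 3 Cascades and single networks

### 3.1 The best modular certificate

**General networks** We use the networks of Wong et al. (2018) with scalar units. The units $z_1,\dots,z_d$ are the inputs, and

$$z_i=\sum_{j<i}f_{ij}(z_j),\qquad i=d+1,\dots,k,$$

where the $f_{ij}:\mathbb R\to\mathbb R$ are arbitrary. We designate $m$ units as logits. A nonzero $f_{ij}$ is a *connection*, and the *size* is the number of connections. This covers linear layers, convolutions, skip connections, and all elementwise activations.

**Relaxed evaluations** Fix an example $x$ and a radius $\epsilon$. We define an interval $I_i$ for each unit in turn, and write

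$$C_j=\operatorname{conv}\{(t,(f_{lj}(t))_{l>j}):t\in I_j\}.$$

**Definition 1.** A *relaxed evaluation* of units $1,\dots,i$ consists of numbers $z_j$ for $j\le i$ and $e_{lj}$ for $j<i$, $l>j$, such that

- $|z_j-x_j|\le\epsilon$ for inputs;
- $z_j=\sum_{j'<j}e_{jj'}$ for other units;
- $(z_j,(e_{lj})_{l>j})\in C_j$ for $j<i$.

The interval $I_i$ is the set of values that $z_i$ takes in these evaluations. The network *certifies* label $y$ at $x$ if logit $y$ is strictly largest in every relaxed evaluation of all its units.

This is the best that modular dual functions can do. The conjugate $\chi_j^*$ in Lemma 1 of Wong et al. (2018) treats all connections leaving a unit jointly, and over $I_j$ it is the support function of $C_j$. Weak duality and induction show that pre-activation bounds obtained from any dual layers contain the $I_j$. For the same reason, positive dual bounds on the margins imply certification in our sense. When the connections are continuous and piecewise linear, the relaxation is a linear program, so exact conjugates and optimal dual variables attain it.

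**Cascades** A cascade predicts with the first stage that certifies a label, or with its last stage if none does. It is *sound* if its prediction is constant on the ball $\mathcal B(x,\epsilon)$ whenever it returns a certificate at $x$. A cascade whose stages compute the same function is always sound. All balls and distances are in $\ell_\infty$.

### 3.2 Small cascades via penalties that vanish

**Theorem 1.** *Let $F:[0,1]^d\to\{1,\dots,m\}$ be any classifier and let $N\ge1$ be an integer. There are $m$ networks of size $O(d^3N+d^2m)$, with continuous piecewise linear connections, that compute the same function and have the following property. If $x\in[0,1]^d$ and $F=y$ on $\mathcal B(x,\epsilon+1/N)\cap[0,1]^d$, then the $y$th network certifies label $y$ at $x$ with radius $\epsilon$.*

The proof is in Appendix A. Each network encodes a grid point near its input as one number, and looks up the label of that point. A relaxed evaluation can cheat by looking up a distant point. We therefore decode the number, compare the result with the input, and form a penalty from the discrepancy. The penalty is zero on every real input but large whenever the relaxation cheats. Adding it to logit $y$ protects class $y$ without changing the function.

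The construction must decide in advance which class receives the penalty. The next theorem shows that no other small design avoids this limitation.

### 3.3 A lower bound for all depths and activations

Call a labeled dataset in $[0,1]^d$ *separated* if all pairwise distances equal $1$. Such data admit robust classification at every radius below $1/2$.

**Theorem 2.** *Fix $m\ge2$, $c>1$ and $0<\beta<\frac{c-1}{c+1}$. There is a constant $C$ such that, whenever $n\ge C$, $0<\epsilon<1/2$ and*

$$\ln d\ge C\,c^{1/(2\epsilon)}\ln\ln n,$$

*some separated dataset of $n$ examples has the following property. For every $W$ and any $s\le m$ networks of size at most $W$, the fraction of examples whose label is certified at radius $\epsilon$ by at least one network is at most*

$$\frac sm+Cd\sqrt{\frac{W+d}{n^\beta}}.$$

Constant classifiers already attain $s/m$. We prove the theorem in Appendix B.

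The difficulty is that an activation can hold unlimited information, so we cannot count networks. Instead we replace each activation by chords between a few points of its graph. A chord is feasible for the relaxation if both endpoints lie in $I_i$. The main step shows that, for most examples, a short formula can select such endpoints from a perturbed input alone. This gives a predictor with a short description that agrees with nearly all of the network's certificates. Such predictors cannot fit random labels.

### 3.4 Single networks at small radii

One ReLU detector per example certifies any separated dataset with $O(nd)$ connections, at any radius below $1/2$. At smaller radii, one detector can serve many examples.

**Theorem 3.** *Let $L\ge1$ be an integer with $12L\epsilon<1$, and put $b=(\log_2 4d)^{-1/L}$. Every separated dataset of $n\ge2$ examples is completely certified at radius $\epsilon$ by one network with continuous piecewise linear connections and size $O(m\,n^{1-b}d^2\log^2 n)$.*

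The proof is in Appendix C and uses only interval bounds.

## 4 Consequences

**Every stage matters** Theorems 1 and 2 answer our question.

**Corollary 1.** *Fix $m\ge2$ and $0<\epsilon\le1/4$. There is $a>0$ such that, for all large $d$, some dataset in $[0,1]^d$ satisfies both of the following.*

1. *A sound cascade with $m$ stages and size $O(d^3)$ certifies every example at radius $1/4$.*
2. *Every cascade with $s<m$ stages and size at most $\exp(d^a)$ correctly certifies at most a fraction $s/m+o(1)$ of the examples at radius $\epsilon$.*

*Proof.* Apply Theorem 2 with $c=3$, $\beta=1/3$ and $n=\lfloor\exp(d^{2a})\rfloor$, where $1/(2a)=C\,3^{1/(2\epsilon)}$. Then apply Theorem 1 to the nearest neighbor classifier, with $N=5$. ∎

For two classes, two small networks thus have certified error zero. Every single network of size $\exp(d^a)$ has certified error at least $1/2-o(1)$.

**The critical radius** For fixed $m\ge2$, let $W^*(n,d,\epsilon)$ be the least $W$ such that every separated dataset of $n$ examples is completely certified by some network of size at most $W$.

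**Corollary 2.** *Let $n\to\infty$ with $\ln d=o(\ln n)$ and $\ln\ln\ln n=o(\ln\ln d)$. If $0<\epsilon<1/2$ and $\epsilon\ln\ln d\to\tau\in[0,\infty]$, then*

$$n^{\tanh\tau-o(1)}\le W^*\le n^{1-e^{-12\tau}+o(1)}.$$

*Proof.* For $\tau>0$, Theorem 2 eventually applies to each fixed $c$ with $1<c<e^{2\tau}$. It gives $W^*\ge n^{\beta-o(1)}$, and $\beta$ can approach $\tanh\tau$. For finite $\tau$, apply Theorem 3 with the largest allowed $L$, so that $b\to e^{-12\tau}$. The remaining cases follow from $1\le W^*=O(nd)$. ∎

Since $\tanh\tau\ge1-e^{-\tau}$, the two exponents agree up to a factor of $12$ in the radius. Table 1 summarizes the result. In its last row, no choice of activations or depth improves on one ReLU detector per example by more than a factor $n^{o(1)}$.

**Table 1:** Worst-case size for complete certification, in the regime of Corollary 2.

| Radius $\epsilon\le1/4$ | Single network | Cascade of $m$ networks |
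|---|---|---|
| $o(1/\ln\ln d)$ | $n^{o(1)}$ | $O(d^3)$ |
| $\tau/\ln\ln d$ | $n^{1-e^{-\Theta(\tau)}+o(1)}$ | $O(d^3)$ |
| $\omega(1/\ln\ln d)$ | $n^{1-o(1)}$ | $O(d^3)$ |

## 5 Conclusion

Under modular dual certificates, a sound cascade can be exponentially smaller than any single network, and each stage up to the number of classes can be necessary. Several questions remain. Our cascades use activations with exponentially many pieces, and we do not know whether the separation persists when the stages must be ReLU networks. The lower bound covers scalar units, and does not address relaxations that treat several units jointly. We have also not determined the exact exponent in Corollary 2 when $0<\tau<\infty$.

## A Proof of Theorem 1

**Construction** Put $R=2d^2+1$. For $1\le r\le R$ and $1\le a\le N$, choose pairwise disjoint closed intervals $Z_{ra}\subset((a-1)/N,a/N)$ of positive length.

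Let $s_r:\mathbb R\to[0,N]$ be the continuous staircase that rises linearly from $a-1$ to $a$ on $Z_{ra}$ and is locally constant elsewhere. Let $T_r:\mathbb R\to[0,1]$ be continuous, piecewise linear and equal to $1$ on $\bigcup_aZ_{ra}$, with disjoint supports for different $r$. Write $\Lambda(t)=[1-|t|]_+$.

For an integer $0\le u<(N+1)^d$ with base-$(N+1)$ digits $a(u)=(a_1(u),\dots,a_d(u))$, set

$$D_{ja}(u)=\mathbf 1[a_j(u)=a],\qquad E_y(u)=\mathbf 1[F(a(u)/N)=y].$$

Extend these functions linearly between integers and constantly outside the range. On input $z$, the $y$th network computes, for $r\le R$, $j\le d$ and $0\le a\le N$,

$$u_r=\sum_j(N+1)^{j-1}s_r(z_j),\qquad v_{rja}=D_{ja}(u_r)-\Lambda(s_r(z_j)-a),$$

$$w_r=\sum_{j,a}[v_{rja}]_+-d\sum_jT_r(z_j).$$

Its logits are

$$o_{y'}=\sum_rE_{y'}(u_r)+2\cdot\mathbf 1[y'=y]\sum_r[w_r]_+ .$$

The size is $O(R(dN+m))$.

**The networks compute the same function** Fix $r$. If every $s_r(z_j)$ is an integer, then every $v_{rja}$ is zero. Otherwise some $T_r(z_j)$ equals $1$, while $\sum_{j,a}[v_{rja}]_+\le\sum_{j,a}D_{ja}(u_r)=d$. In both cases $w_r\le0$, so the penalty vanishes.

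**The certificate** Consider a relaxed evaluation at $x$. The values on the connections leaving $u_r$ are the expectations of $D_{ja}$ and $E_{y'}$ under one distribution $P_r$ on digit strings. Let $q_r=P_r(F(a/N)\ne y)$.

Call $(j,a)$ *far* if $|a/N-x_j|>\epsilon+1/N$. By hypothesis, every string with a label other than $y$ contains a far pair. For a far pair, $\Lambda(s_r(t)-a)$ vanishes on $I_j$, so $v_{rja}=P_r(a_j=a)$.

A relaxed ReLU is nonnegative and at least its input. Hence $w_r\ge q_r-dt_r$, where $t_r$ is the relaxed value of $\sum_jT_r(z_j)$. Since $\sum_rT_r\le1$ pointwise, the constraints $C_j$ at the inputs give $\sum_rt_r\le d$. For $y'\ne y$ we conclude that

$$o_y-o_{y'}\ge\sum_r\big(1-2q_r+2(q_r-dt_r)\big)\ge R-2d^2=1.\qquad∎$$

## B Proof of Theorem 2

Throughout, $n$ is sufficiently large in terms of $m,c,\beta$, and implicit constants depend only on these three parameters.

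### B.1 The distribution

Let $M$ be the least even integer with $M\ge1/(2\epsilon)$. Rescale the cube to $[-M,M]^d$, so that the radius is at least $1$. Let $\mathcal X$ be the set of its points with all coordinates even, and $\mathcal V$ the set with all coordinates odd. Call $x\in\mathcal X$ and $v\in\mathcal V$ *adjacent* if $|x_j-v_j|=1$ for all $j$. In that case $v$ is an allowed perturbation of $x$.

Let $h$ be the least even integer with $h\ge2\ln n$, and put

$$\eta=h^{-6},\qquad\gamma=\frac1{c+1},\qquad\kappa=\frac{1-\beta}2-\gamma>0,\qquad K=2n^{1-\beta}.$$

Define $r_0=r_1=w_0=w_1=1$, and for $a\ge2$,

$$r_a=\eta^{3(c+1)}r_{a-1}^c,\qquad w_a=\eta^2r_{a-1}.$$

Extend both sequences symmetrically to negative $a$. Put $p_a=r_a$ for $2\le|a|\le M$. Choose $p_0$ and $p_1=p_{-1}$ so that $p$ is a probability distribution on the even symbols and also on the odd symbols. Then $r_a/4\le p_a\le r_a\le w_a$, and direct substitution gives

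$$r_ar_{a-1}=(\eta w_a)^{c+1},\qquad r_a/w_a\le(\eta w_a)^{c-1}\qquad(a\ge2),\tag{1}$$

$$w_ar_{a+1}\le r_a^2\qquad(a\ge0).\tag{2}$$

For a string $a$ we write $p(a)=\prod_jp_{a_j}$ and $w(a)=\prod_jw_{a_j}$. We also write $p$ for the product measure on strings of either parity.

### B.2 A level inequality

Fix a parity and any number of coordinates. Call a nonnegative measure $\alpha$ *admissible* if $\alpha\le e^hp$ pointwise and $\alpha(x_J=a)\le w(a)$ for every set $J$ of coordinates and every string $a$. The case $J=\emptyset$ says that $\alpha$ has mass at most one. Define

$$\alpha_J(a)=\int\prod_{j\in J}(\mathbf 1[x_j=a_j]-p_{a_j})\,d\alpha(x),\qquad S_s(\alpha)=\sum_{|J|=s}\sum_a\frac{\alpha_J(a)^2}{w(a)}.$$

Each $\alpha_J$ sums to zero in each of its coordinates, and

$$\alpha=\sum_J\alpha_J\otimes p^{\otimes J^c}.\tag{3}$$

**Lemma 1.** *Every admissible $\alpha$ satisfies $S_s(\alpha)\le h^{5s}$ for all $s\ge1$.*

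*Proof.* The terms of (3) are orthogonal for the weight $1/p$. Since $p\le w$, we get $S_s\le\sum_x\alpha(x)^2/p(x)\le e^h$. This handles $s\ge h$.

For $s\le h$, let $R_s$ be the supremum of $\sqrt{S_{s'}}$ over $0\le s'\le s$ and all admissible measures in all dimensions. Then $1\le R_s<\infty$. Put

$$u_J=\alpha_J/w,\qquad G_J=\prod_{j\in J}(\mathrm{Id}-\mathbb E_j)u_J,\qquad G=\sum_{|J|=s}G_J,$$

where $\mathbb E_j$ averages coordinate $j$ under $p$. Hölder's inequality and admissibility give

$$S_s=\int G\,d\alpha\le e\,\|G\|_{L^h(p)}.\tag{4}$$

*Fixing coordinates.* Fix a string $a$ on a set $I$ with $|I|\le s$. For $I'\subseteq I$, the measure

$$\alpha^{I'}=\alpha(x_{I'}=a_{I'},\,x_{I^c}=\cdot\,)/w(a_{I'})$$

is admissible. Expand the factors indexed by $I$ in the definition of $\alpha_J$. This writes $\alpha_J(a,\cdot)/w(a)$ as a combination of the $\alpha^{I'}_{J\setminus I}$, with coefficients that are independent of $J$ and have absolute value at most one. Using $p\le w$ and the triangle inequality,

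$$\Big(\sum_{J\supseteq I,\,|J|=s}\mathbb E[u_J^2\mid x_I=a]\Big)^{1/2}\le2^sR_s.$$

In $G_J$, the operators $\mathrm{Id}-\mathbb E_j$ with $j\notin I$ are $L^2$ contractions. Those with $j\in I$ expand into at most $2^s$ signed averages over strings on $I$. Therefore

$$\Big(\sum_{J\supseteq I,\,|J|=s}\mathbb E[G_J^2\mid x_I=a]\Big)^{1/2}\le\sigma:=4^sR_s.\tag{5}$$

*The moment.* Expand $\mathbb EG^h$ over tuples $(J_1,\dots,J_h)$. A term vanishes if some coordinate occurs exactly once. List each $J_l$ in increasing order, and group the remaining terms by the pattern of equalities among the $hs$ entries. There are at most $(hs)^{hs}$ patterns.

Give the pair $(j,a)$ weight $p_a$. Let $\Gamma((j_1,a_1),\dots,(j_s,a_s))$ equal $|G_{\{j_1,\dots,j_s\}}(a)|$ if $j_1<\dots<j_s$, and zero otherwise. Each pattern contributes at most the integral of a product of $h$ copies of $\Gamma$, in which every variable occurs in at least two copies. By (5), $\Gamma$ has $L^2$ norm at most $\sigma$ after any subset of its arguments is fixed.

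Let $\Psi_l$ be the product of the first $l$ copies. Call a variable *open* if it occurs once in $\Psi_l$, and *closed* if it occurs more often. Put

$$N_l=\int_{\text{closed}}\|\Psi_l\|_{L^2(\text{open})}.$$

Fix the closed variables, and apply Cauchy–Schwarz in the open variables that the next copy uses. This gives $N_{l+1}\le\sigma N_l$. Since $N_0=1$ and $N_h$ is the whole integral, each pattern contributes at most $\sigma^h$.

Thus $\|G\|_{L^h}\le(hs)^s\sigma$, and (4) gives $S_s\le(11h^2)^sR_s$. The same bound holds for every $S_{s'}$ with $s'\le s$. Taking suprema yields $R_s\le(11h^2)^s$, so $S_s\le(121h^4)^s\le h^{5s}$. ∎

### B.3 Spread sets contain adjacent pairs

Call a set $A$ of strings of one parity *spread* if $p(A)\ge e^{-h}$ and $p(x_J=a\mid A)\le w(a)$ for all $J$ and $a$. Put $\theta=4^{-1/\kappa}$.

**Lemma 2.** *Let $A$ and $B$ be spread sets of even and odd strings of the same length. If $A'\subseteq A$ and $B'\subseteq B$ satisfy $p(A'\mid A)\ge\theta$ and $p(B'\mid B)\ge\theta$, then $A'\times B'$ contains an adjacent pair.*

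*Proof.* Define a distribution $\zeta$ on $\{-M,\dots,M\}$ by $\zeta_b=\eta p_b$ for $b\ne0$, with the remaining mass at $0$. We show that the strings within distance $1$ of $A'$ have product $\zeta$-measure greater than $1/2$, and likewise for $B'$. Some pair in $A'\times B'$ is then within distance $2$, and parity makes it adjacent. The argument is the same for both parities, so we fix one and call the set $A'$.

*A random move.* Let $T$ move a symbol $a\ge1$ to $a+1$ with probability $t_a$, and to $a-1$ otherwise. Negative symbols move symmetrically. The symbol $0$ moves to each of $\pm1$ with probability $t_0$ and otherwise stays.

For nonzero $b$ of the opposite parity, put $\xi_b=\eta p_b/(1-\eta)$. With $t_M=0$ and $p_{M+1}=0$, define the probabilities downward by

$$t_{b-1}p_{b-1}=\xi_b-(1-t_{b+1})p_{b+1}\qquad(b\ge1).$$

Since $p_{b+1}\le\xi_b$, we have $0\le t_{b-1}\le\xi_b/p_{b-1}\le8\eta$. The output law is $Tp=\xi$, whose remaining mass $\xi_0\ge1/2$ lies at zero.

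Let $\phi$ be a signed measure on the input symbols with total mass zero. For $b\ge1$ of the opposite parity, (2) and $w_{b+1}=\eta^2r_b$ give

$$\frac{(T\phi)_b^2}{\xi_b}\le\frac{2\xi_b\phi_{b-1}^2}{p_{b-1}^2}+\frac{2\phi_{b+1}^2}{\xi_b}\le64\eta\frac{\phi_{b-1}^2}{w_{b-1}}+8\eta\frac{\phi_{b+1}^2}{w_{b+1}}.$$

Negative $b$ are symmetric. Since $T\phi$ has mass zero, Cauchy–Schwarz bounds the term $b=0$ by the sum of the others. Hence

$$\sum_b\frac{(T\phi)_b^2}{\xi_b}\le256\eta\sum_a\frac{\phi_a^2}{w_a}.\tag{6}$$

This bounds an operator norm between Hilbert spaces, so it tensorizes.

Draw $x$ from $p(\cdot\mid A')$, and obtain $x'$ by applying $T$ independently in each coordinate. The restriction of $p(\cdot\mid A)$ to $A'$ is admissible and has mass at least $\theta$. The images under $T$ of the terms of (3) are orthogonal for the weight $1/\xi$. By (6) and Lemma 1,

$$\mathrm{KL}(x'\|\xi)\le\chi^2(x'\|\xi)\le\theta^{-2}\sum_{s\ge1}(256\eta h^5)^s=O(1/h).$$

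*Keeping a few coordinates.* Let $R$ contain each coordinate independently with probability $\eta$. Let $x''$ agree with $x$ on $R$ and with $x'$ elsewhere. We measure divergences against the same experiment started from $x\sim p$, in which $x''$ has the product law $\zeta$.

In that reference experiment, the coordinates of $x$ are independent given $x'$. The chain rule and convexity therefore give, for each fixed $R$,

$$\mathrm{KL}(x_R\mid x')\le\sum_{j\in R}\mathrm{KL}(x_j\mid x_{<j},x').$$

The expectation of the right side over $R$ is $\eta\,\mathrm{KL}(x\mid x')\le\eta\,\mathrm{KL}(x)\le\eta(h+\ln(1/\theta))$. By data processing,

$$\mathrm{KL}(x''\|\zeta)\le\mathrm{KL}(x'\|\xi)+\mathbb E_R\,\mathrm{KL}(x_R\mid x')=O(1/h)<\ln2.$$

The support of $x''$ thus has $\zeta$-measure greater than $1/2$. It lies within distance $1$ of $A'$. ∎

### B.4 Short formulas for endpoints

A *box test* is a function on $\mathcal V$ that equals $+\infty$ on a product of intervals and $-\infty$ elsewhere, or the reverse. A *formula* is built from constants and box tests using binary minima and maxima.

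**Lemma 3.** *Let $A\subseteq\mathcal X$ and $B\subseteq\mathcal V$. Suppose $g:B\to\mathbb R$ and $U:A\to\mathbb R\cup\{-\infty\}$ satisfy $g(v)\le U(x)$ on adjacent pairs. Then there are subsets $A',B'$ with $p(A\setminus A')+p(B\setminus B')\le K/n$, and a formula $\psi$ with at most $K$ leaves, such that*

1. *$g(v)\le\psi(v)$ for every $v\in B'$;*
2. *$\psi(v)\le U(x)$ for every $x\in A'$ and every $v\in\mathcal V$ adjacent to $x$.*

*All finite constants in $\psi$ are values of $g$.*

*Proof.* Call a triple $(A',B',\psi)$ satisfying 1 and 2 a *solution*. Its *cost* is $n$ times the deleted mass, plus the number of leaves other than the constants $\pm\infty$. Those constants can be simplified away at the end, unless the whole formula reduces to one of them.

Solutions combine as in Karchmer and Wigderson (1990). If $A$ is split in two, take the minimum of the two formulas, the union of the retained parts of $A$, and the intersection of the retained parts of $B$. If $B$ is split, take the maximum and exchange the roles of union and intersection. Costs are subadditive.

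We prove a stronger claim. Suppose all points of $A$ equal $a$ on a set $I$ of coordinates, all points of $B$ equal $b$ there, and $a,b$ are adjacent. Put

$$Q=n^2p(a)p(b),\qquad P=n^2p(A)p(B)\le Q,\qquad\Phi=Q^\gamma P^\kappa.$$

Then there is a solution of cost at most $2\Phi$. For $I=\emptyset$ this proves the lemma, since $2\Phi\le2n^{2\gamma+2\kappa}=K$. We use induction on $|A|+|B|+d-|I|$.

*Case 1: $\sqrt P\le\Phi$.* Delete the lighter set, at cost at most $\sqrt P$. Take $\psi=+\infty$ if $A$ is deleted and $\psi=-\infty$ if $B$ is deleted.

From now on $P^{1/2-\kappa}>Q^\gamma\ge P^\gamma$. Since $\gamma+\kappa<1/2$, it follows that

$$P>1,\qquad\Phi\ge Q^\gamma>1,\qquad P/Q>Q^{2\gamma-1}=Q^{-\gamma(c-1)}.\tag{7}$$

Viewed as sets of strings on $I^c$, both $A$ and $B$ have measure at least $P/Q\ge n^{-2}\ge e^{-h}$.

*Case 2: one of these two sets is not spread.* Suppose it is $A$. Then $\pi=p(x_J=e\mid A)>w(e)$ for some $J\subseteq I^c$ and some string $e$. Dropping coordinates with $|e_j|\le1$ preserves this inequality. So we may assume that all $|e_j|\ge2$, and necessarily $J\ne\emptyset$.

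Let $A_1=A\cap\{x_J=e\}$. We split the problem into three kinds of pieces.

- The pair $(A\setminus A_1,B)$ has potential $(1-\pi)^\kappa\Phi\le(1-\kappa\pi)\Phi$.
- For each of the at most $2^{|J|}$ strings $e'$ adjacent to $e$, take the pair $(A_1,B\cap\{v_J=e'\})$ and add $J$ to $I$. By (1), its potential is at most $\eta^{|J|}w(e)\Phi$. These potentials sum to at most $2\eta\pi\Phi$.
- The set $A_1$ and the rest of $B$ are solved by one box test, equal to $-\infty$ exactly when $v_J$ is adjacent to $e$.

To pay for the test, note that $\pi p(A)\le p(a)p(e)$. With (1), this gives

$$P/Q\le p(e)/\pi<p(e)/w(e)\le(\eta w(e))^{c-1}\le(\eta\pi)^{c-1}.$$

Comparing with (7) shows that $1\le\eta\pi\Phi$. The total cost is therefore at most $(2-2\kappa\pi+5\eta\pi)\Phi\le2\Phi$.

If $B$ is not spread, the argument is symmetric. The box test then equals $+\infty$ exactly when $v_J=e$.

*Case 3: both sets are spread.* Let $t$ be the least value of $g$ on $B$ with $p(g>t\mid B)<\theta$. Then $p(g\ge t\mid B)\ge\theta$. No point with $U<t$ is adjacent to a point with $g\ge t$, so Lemma 2 gives $p(U<t\mid A)<\theta$.

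The constant $t$ solves the pair $(A\cap\{U\ge t\},B\cap\{g\le t\})$. The two remaining pairs are $(A\cap\{U<t\},B)$ and $(A\cap\{U\ge t\},B\cap\{g>t\})$. Each has potential at most $\theta^\kappa\Phi=\Phi/4$. The total cost is at most $1+\Phi\le2\Phi$. ∎

### B.5 Compressing the certificates

Take a network of size at most $W$. After removing isolated hidden units, it has $k\le d+m+2W$ units. We may assume $d+m+2W\le n$, since otherwise the bound in Theorem 2 is trivial.

**Replacing activations by chords** We construct decreasing sets $A_i\subseteq\mathcal X$ and $B_i\subseteq\mathcal V$, and functions $\hat z_j(v)$ and $\hat e_{lj}(v)$ on $\mathcal V$. They satisfy the following invariant.

> For every adjacent pair $(x,v)\in A_i\times B_i$, the values at $v$ form a relaxed evaluation of units $1,\dots,i$ at $x$.

Start with $A_1=\mathcal X$ and $B_1=\mathcal V$. Put $\hat z_i(v)=v_i$ for inputs and $\hat z_i=\sum_{j<i}\hat e_{ij}$ for other units.

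Given the invariant at $i$, let $L(x)$ and $U(x)$ be the minimum and maximum of $\hat z_i$ over the neighbors of $x$ in $B_i$. If there are no such neighbors, take $+\infty$ and $-\infty$. For $x\in A_i$, the interval $I_i$ at $x$ contains $[L(x),U(x)]$.

Apply Lemma 3 on $A_i\times B_i$ to $(\hat z_i,U)$ and to $(-\hat z_i,-L)$. Let $A_{i+1}$ and $B_{i+1}$ consist of the points retained both times. We obtain formulas $\ell_i,u_i$ such that every retained adjacent pair satisfies

$$L(x)\le\ell_i(v)\le\hat z_i(v)\le u_i(v)\le U(x).$$

When $\ell=\ell_i(v)$ and $u=u_i(v)$ are finite and $\ell<u$, define for all $l>i$

$$\hat e_{li}(v)=\frac{(u-\hat z_i(v))f_{li}(\ell)+(\hat z_i(v)-\ell)f_{li}(u)}{u-\ell}.\tag{8}$$

When they are finite and equal, put $\hat e_{li}(v)=f_{li}(\ell)$. In all other cases put $\hat e_{li}(v)=0$. For a retained adjacent pair, $(\hat z_i,(\hat e_{li})_l)$ is a convex combination of two points of the joint graph over $I_i$. It therefore lies in $C_i$, and the invariant holds at $i+1$.

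Minima and maxima commute with increasing maps. We may thus apply Lemma 3 to the ranks of the values of $\hat z_i$, make all choices by a fixed rule, and translate the constants back. Then $A_{i+1}$ and $B_{i+1}$ depend only on $A_i$, $B_i$ and the ordering of the values of $\hat z_i$.

**The predictor** If $x\in A_k$ has a neighbor in $B_k$, take the first such neighbor $v$, and let $\varphi(x)$ be the first label with the largest logit under $\hat z(v)$. Otherwise put $\varphi(x)=\bot$. By the invariant,

$$\text{if the network certifies }y\text{ at }x,\text{ then }\varphi(x)\in\{y,\bot\}.\tag{9}$$

The even and odd measures have a coupling supported on adjacent pairs. In each coordinate, give the edge $\{a-1,a\}$, for $a\ge1$, and its mirror image the mass $p_a-p_{a+1}+p_{a+2}-\cdots\ge0$. Hence

$$p(\varphi=\bot)\le p(\mathcal X\setminus A_k)+p(\mathcal V\setminus B_k)\le2kK/n.\tag{10}$$

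**Counting predictors** The *skeleton* of the construction records the graph of connections, the logit units, and the formulas. In it, each finite constant is replaced by its rank among the at most $2K$ constants used at its unit. There are at most $2M^{2d}$ box tests, so the number of skeletons is

$$\exp\big(O((W+d)K(d\ln M+\ln n))\big).\tag{11}$$

Fix a skeleton. The remaining data are $O((W+d)K)$ real parameters: the constants, and the values of the connections at those constants. For each $v$, the skeleton determines which parameters enter (8).

Let $D_i(v)$ be the product of the denominators used in (8) at units before $i$. It is positive, and induction shows that $D_i(v)\hat z_i(v)$ is a polynomial of degree at most $i+1$ in the parameters. All comparisons between values $\hat z_i(v)$ and $\hat z_{i'}(v')$ are thus determined by the signs of at most $k^2M^{2d}$ polynomials of degree at most $2k+1$. These comparisons determine $\varphi$.

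We use Warren's theorem (1968), in the form that allows zero signs (Goldberg and Jerrum, 1995). It states that $N\ge q$ real polynomials of degree at most $D$ in $q$ variables have at most $(8eDN/q)^q$ sign patterns. After padding the list of polynomials if necessary, this bounds the number of predictors per skeleton by an expression of the form (11).

The hypothesis on $d$ gives $d\ge M$ and $d\ge\ln n$. So all networks of size at most $W$ together yield at most $e^H$ predictors, where we may take

$$\ln n\le H=O((W+d)Kd^2).$$

This family of predictors does not depend on any dataset.

### B.6 Choosing the dataset

Draw $n$ independent points from $p$ on $\mathcal X$, with independent uniform labels.

We have $\ln(1/r_M)=O(c^M\ln\ln n)$ and $M<1/(2\epsilon)+2$. For large $C$, the hypothesis on $d$ therefore gives $dr_M^2\ge3\ln n$. Two points fail to be at distance $2M$ with probability at most $(1-r_M^2)^d\le n^{-3}$. So the dataset is separated with probability at least $1-1/n$.

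Fix $s$ predictors from the family. Call an example *covered* if one of them outputs its label or $\bot$. By (10), this has probability at most $s/m+O((W+d)K/n)$. By Hoeffding's inequality, the covered fraction exceeds its mean by $\sqrt{2sH/n}$ with probability at most $e^{-4sH}$.

Take a union bound over the at most $e^{sH}$ tuples of predictors, and then over $s\le m$ and $W\le n$. With probability $1-O(n^{-2})$, every covered fraction is at most

$$\frac sm+O\Big(\frac{(W+d)K}n\Big)+\sqrt{\frac{2sH}n}.$$

By (9), every correctly certified example is covered. Substituting $K/n=2n^{-\beta}$ gives the stated bound whenever that bound is below one. This proves Theorem 2. ∎

## C Proof of Theorem 3

### C.1 Trees with a margin

Choose $g$ with $6\epsilon<g<1/(2L)$. The next argument follows Indyk (2001), except that points near a cut are discarded instead of copied.

**Lemma 4.** *Every nonempty separated set $S$ has a subset $S'$ with $|S'|\ge|S|^b/2$ and a decision tree of depth at most $4d\ln|S|$ with the following properties. Each internal node compares a coordinate $x_j$ with a threshold $t$. The leaves correspond to the points of $S'$, and each such point reaches its own leaf with $|x_j-t|\ge g/2$ at every test.*

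*Proof.* For a cut $(j,t)$, let $\alpha_-$ and $\alpha_+$ be the fractions of $S$ with $x_j\le t-g/2$ and $x_j\ge t+g/2$. Call the cut *good* if $\alpha_\pm\ge1/(4d)$ and $\alpha_-^b+\alpha_+^b\ge1$. If a good cut exists, recurse on its two sides. Both the size and depth bounds follow by induction.

Suppose there is no good cut. Fix a coordinate $j$ with median $\mu_j$, and let $a_i$ be the fraction of points with $x_j>\mu_j+ig$. Then $a_0\le1/2$. The cut at $\mu_j+(i+1/2)g$ is not good, so

$$a_{i+1}<\frac1{4d}\qquad\text{or}\qquad a_{i+1}^b<1-(1-a_i)^b\le a_i.$$

It follows that $a_L\le\max\{1/(4d),\,2^{-b^{-L}}\}=1/(4d)$. The same holds below the median.

At least half of $S$ therefore lies in a cube of side $2Lg<1$. Separation forces $|S|\le2$, and a single leaf suffices. ∎

### C.2 From trees to a network

We turn such a tree into a *detector* of size $O(d^2\log n)$. In every relaxed evaluation, its value is $1$ at the points of $S'$ and $0$ at all other points of the dataset.

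**Routing** Pad the tree to uniform depth $D$ with nodes that test nothing and have only a left child. Number the root $1$, and number the left and right children of node $u$ by $2u$ and $2u+1$. Let $t_j(u)$ be the threshold at $u$ if $u$ tests coordinate $j$, and $2$ otherwise. Let $\pi(u)$ be the point stored at leaf $u$. Extend these tables to continuous piecewise linear functions.

Choose $\delta>0$ with $3\epsilon+\delta<g/2$. Let $H$ be the ramp that equals $0$ below $-\delta$ and $1$ above $\delta$. On input $z$, compute

$$u_0=1,\qquad v_{lj}=z_j-t_j(u_l),\qquad u_{l+1}=2u_l+\sum_jH(v_{lj})\qquad(0\le l<D).$$

**Alarms** Choose continuous piecewise linear functions $A,A':\mathbb R\to[0,1]$ such that

- $A(t)=1$ for $|t|\le2\epsilon+\delta$, and $A(t)=0$ for $|t|\ge g/2-\epsilon$;
- $A'(t)=0$ for $|t|\le\epsilon$, and $A'(t)=1$ for $|t|\ge1-\epsilon$.

The detector is

$$\Big[1-\sum_{l,j}A(v_{lj})-\sum_jA'(z_j-\pi_j(u_D))\Big]_+ .$$

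Follow an example $x$ down the tree. As long as the tests satisfy $|x_j-t|\ge\epsilon+\delta$, the interval of each $u_l$ is a single point. If some test violates this, then at the first such test the alarm $A$ equals $1$ on the whole interval of $v_{lj}$. All other alarms are nonnegative, so the detector is $0$.

Otherwise $x$ reaches a leaf. If $x\notin S'$, it differs from the stored point by $1$ in some coordinate, and $A'$ forces the detector to $0$. If $x\in S'$, every test has margin at least $g/2$, all alarms vanish, and the detector is $1$.

**Covering the data** Apply Lemma 4 repeatedly to the remaining examples of each class. Each application removes at least a fraction $n^{b-1}/2$ of them, so $O(n^{1-b}\log n)$ detectors cover a class. Let each logit be the sum of the detectors for its class. At every example, the correct logit is $1$ and the others are $0$ in all relaxed evaluations. The total size is $O(m\,n^{1-b}d^2\log^2n)$. ∎
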